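\documentclass[letterpaper,twocolumn,prl]{revtex4}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\Pre}{Pre}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\sd}{sd}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\result}[2]{\par\smallskip\noindent\textbf{#1.} \textit{#2}\par\smallskip}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{When is synchrony of pulse-coupled oscillators stable
independent of the network?}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study identical pulse-coupled oscillators with a common delay and a
common subthreshold total input. Their potential function $U$ is smooth and
increasing but need not be concave. For couplings of one sign, synchrony is
exponentially stable under the exact dynamics on every rooted network if and
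only if, along the synchronous phase jump, the slope $U'$ is strictly smallest
at the start and strictly largest at the end. If $U''\neq0$ at these two
points, we also settle the borderline case and obtain a basin of attraction
whose width is independent of the network. If the slope is larger at the end
than at the start, but leaves this range in between and is constant on no
interval, deciding exponential stability for a given network is coNP-hard. On
large dense random networks the two end slopes alone decide stability with high
probability, provided that they differ.
\end{abstract}

\maketitle

The wiring of a large natural network is rarely known in detail. Statements
about collective dynamics that hold for \textit{every} wiring are therefore
especially valuable, and it is important to know which properties of the units
make such statements possible.

Pulse-coupled oscillators \cite{MS,Global}, used as models of neurons, pacemaker
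cells and fireflies, provide a prominent example. Timme, Wolf and Geisel
\cite{TWG} found that small perturbations of synchrony are governed by many
matrices, selected by the order in which pulses arrive. For delayed inhibition
and a concave potential function, or subthreshold excitation and a convex one,
all these matrices are stochastic. Perturbations then cannot grow to first
order, whatever the network. Working with the same first-order maps, Timme and
Wolf \cite{TW} proved asymptotic stability on strongly connected networks. The
role of a single source component in more general graphs was identified in
\cite{Timme06}. Rates of convergence have been predicted for leaky
integrate-and-fire units, for which all the matrices coincide \cite{Speed}, and
nonlinear basins are known for a different class of couplings that reset the
phase \cite{NF}. The proofs in \cite{TWG,TW} need non-negative matrix elements.
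They do not apply if the curvature of the potential changes sign or if
excitation and inhibition are mixed.

In this Letter, we replace concavity by a condition that is \textit{necessary
and sufficient}, and we treat the exact dynamics. As in \cite{TWG}, the
oscillators are identical and share one delay and one subthreshold total input.
For couplings of one sign, Theorem 1 characterizes exponential stability on all
rooted networks. Under a nondegeneracy assumption, Theorem 2 characterizes plain
stability on all networks and gives a basin independent of the network. Two
further results, which also admit couplings of both signs, describe what lies
beyond the criterion. Theorem 3 controls all operators at once on well-mixed
networks, such as dense random ones. Theorem 4 shows that if the jump raises the
slope of the potential but the criterion is strictly violated, then, apart from
degenerate potentials, deciding exponential stability is coNP-hard.

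Our setting is the model of \cite{MS,TWG} without its curvature assumption. Each
of $N$ oscillators has a phase $\phi_i\le1$ that grows at unit speed. At
$\phi_i=1$ the oscillator fires: its phase is reset to $0$ and it emits pulses,
which arrive after a delay $0<\tau<1$. A pulse from $j$ adds $\eps_{ij}$ to the
potential $V_i=U(\phi_i)$, and simultaneous pulses add up. We assume only that
$U\in C^2$, $U'>0$, $U(0)=0$ and $U(1)=1$. Between events
\begin{equation}
dV_i/dt=f(V_i),\qquad f:=U'\circ U^{-1}.
\end{equation}
We write $\eps_{ij}=\eps P_{ij}$ with $\eps\neq0$, $P_{ii}=0$ and
$\sum_jP_{ij}=1$, and put $\Pre(i)=\{j:P_{ij}\ne0\}$. A network is
\textit{rooted} if some oscillator, a root, reaches all others along directed
connections. Otherwise there are two disjoint groups without outside input, and
synchrony cannot be attracting.

In Theorems 1 and 2 all $P_{ij}\ge0$. In Theorems 3 and 4 the negative elements
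of each row may have total modulus up to a fixed $\kappa\ge0$. The partial sums
$P_i[S]=\sum_{j\in S}P_{ij}$ thus lie in $X=[-\kappa,1+\kappa]$, with $\kappa=0$
for couplings of one sign. Throughout, the input is subthreshold, in the sense
that $U(\tau)+\eps x\in U((-\infty,1))$ for all $x\in X$.

In the synchronous state the potential jumps from $V_0=U(\tau)$ to
$V_1=V_0+\eps$, and the phase from $\tau$ to $\beta_0=U^{-1}(V_1)$. The period
is $T=\tau+1-\beta_0$. The coefficients of \cite{TWG} are values of the function
\begin{equation}
p(x)=\frac{f(V_0+\eps x)}{f(V_1)},\qquad
A_0:=p(0)=\frac{U'(\tau)}{U'(\beta_0)},
\end{equation}
which satisfies $p(1)=1$.

To obtain the exact return map, let oscillator $i$ fire at time $-\delta_i$,
with no older pulses in transit. Denote its next firing time by
$T-F_i(\delta)$. We measure perturbations by their spread
$\osc\delta=\max_i\delta_i-\min_i\delta_i$. For fixed $i$, let $m$ and $M$ be
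the minimum and maximum of $\delta$ on $\Pre(i)\cup\{i\}$, and let $\omega=M-m$.
All pulses reach $i$ in the window $\tau-M\le t\le\tau-m$. By time $t$ it has
received the fraction $x_i(t)=P_i[\delta\ge\tau-t]$ of its input. The variable
$W=V_i-\eps x_i(t)$ has no jumps, and
\begin{equation}\label{exact}
\begin{split}
dW/dt&=f(W+\eps x_i(t)),\\
W(\tau-M)&=U(\tau-M+\delta_i),\\
W(\tau-m)+\eps&=U(\beta_0-m+F_i(\delta)).
\end{split}
\end{equation}
These equations give $W=V_0+O(\omega)$ and $F_i=\delta_i+O(\omega)$, with
constants independent of the network. So if the spread is below some
$w_0>0$, also independent of the network, no oscillator reaches threshold in its
window, and in both rounds all oscillators fire before any pulse of that round
arrives. Equation (\ref{exact}) then describes the true dynamics. The map $F$ is
continuous and commutes with uniform shifts.

Expanding (\ref{exact}) gives $F_i(\delta)=\A_i(\delta)+O(\omega^2)$, where
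\begin{equation}\label{first}
\A_i(\delta)=m+A_0(\delta_i-M)+\int_m^M p(P_i[\delta>s])\,ds.
\end{equation}
This expression is unchanged if $m$ is lowered or $M$ is raised. It collects all
the matrices of \cite{TWG} in one integral of Choquet type \cite{Choquet}.

We call synchrony \textit{stable} if $\sup_n\osc F^n(\delta)\to0$ as
$\osc\delta\to0$, and \textit{unstable} otherwise. It is \textit{exponentially
stable} if $\osc F^n(\delta)\le C\rho^n\osc\delta$ for some $C$, some $\rho<1$
and all sufficiently small spreads. We use the following standard fact about
homogeneous maps.

\result{Lemma 1}{Synchrony is exponentially stable if and only if
$\osc\A^n(\delta)\to0$ for every $\delta$.}

The map $\A$ is Lipschitz, positively homogeneous and commutes with shifts. Thus
$F^n(\delta)=\A^n(\delta)+O((\osc\delta)^2)$ for fixed $n$, and an exponential
bound for $F$ passes to $\A$ by rescaling. Conversely, suppose that all spreads
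tend to zero under $\A$. The set $\{\osc\delta=1\}$ is compact modulo shifts, so
there is an $n_0$ such that every spread is halved by some $\A^n$ with
$n\le n_0$. For small spreads the corresponding $F^n$ contracts by $3/4$, and
the growth in between is bounded. Iterating gives the claim. \done

We now turn to stability on all networks. The decisive condition is
\begin{equation}\label{crit}
A_0<p(x)<1\quad\text{for all }0<x<1.
\end{equation}
Equivalently, $U'(\tau)<U'(\phi)<U'(\beta_0)$ for all $\phi$ strictly between
$\tau$ and $\beta_0$. Its \textit{weak form} has $\le$ in place of both
inequalities.

\result{Theorem 1}{For couplings of one sign, synchrony is exponentially stable
on every rooted network if and only if (\ref{crit}) holds. If even the weak form
fails, synchrony is unstable on a strongly connected network of four
oscillators.}

Both cases treated in \cite{TWG} make $p$ strictly increasing and so satisfy
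(\ref{crit}). But so does $p(x)=A_0+(1-A_0)(x+\frac14\sin2\pi x)$ with $A_0<1$,
for which the stability matrices can have negative elements.

To prove sufficiency, rewrite (\ref{first}) in two ways,
\begin{equation}\label{two}
\begin{split}
M-\A_i&=A_0(M-\delta_i)+\int_m^M(1-p)\,ds,\\
\A_i-m&=A_0(\delta_i-m)+\int_m^M(p-A_0)\,ds,
\end{split}
\end{equation}
with $p$ evaluated at $P_i[\delta>s]$. All terms are non-negative. Let $2b>0$ be
the least of $A_0$, $1-p(x)$ and $p(x')-A_0$, where $x<1$ and $x'>0$ run over
the finitely many partial sums of the network. If $\delta_i=m$, the first term
in the first line is at least $2b\omega$. Otherwise some input of $i$ has the
value $m$, so $P_i[\delta>s]<1$ throughout and the integral is at least
$2b\omega$. The second line is treated in the same way. For small spreads this
margin absorbs the error $O(\omega^2)$, and
\begin{equation}\label{hull}
m+b\omega\le F_i(\delta)\le M-b\omega.
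\end{equation}

From here we follow the usual argument for consensus dynamics \cite{Moreau}. Let
$m_*$ and $M_*$ be the extremes of the initial perturbation over the whole
network. By (\ref{hull}) all iterates stay in $[m_*,M_*]$. At each step, for all
$j\in\Pre(i)\cup\{i\}$,
\[
F_i-m_*\ge b(\delta_j-m_*),\quad M_*-F_i\ge b(M_*-\delta_j).
\]
Follow a path from a root $o$ to $i$, padded with steps $j=i$. This gives
$F_i^N-m_*\ge b^N(\delta_o-m_*)$ and $M_*-F_i^N\ge b^N(M_*-\delta_o)$ for every
$i$. Hence $\osc F^N(\delta)\le(1-b^N)\osc\delta$.

For necessity, let oscillators 1 and 2 receive weight $x$ from each other and
$1-x$ from oscillator 3. Let 3 and 4 receive weight $1-y$ from each other and
$y$ from oscillator 1. Up to a shift, $F$ preserves perturbations of the form
$(\sigma,\sigma,0,0)$. For $\sigma>0$, Eq.~(\ref{first}) yields
\begin{equation}\label{four}
\sigma\mapsto[p(x)-p(y)+A_0]\,\sigma+O(\sigma^2).
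\end{equation}
If $p(x)\ge1$ for some $x\in(0,1)$, take $y=0$. If $p(y)\le A_0$ for some
$y\in(0,1)$, take $x=1$. In either case the network is rooted and the factor in
(\ref{four}) is at least one, so Lemma 1 excludes exponential stability. If the
weak form fails, the factor exceeds one. It still does so after a small change
that puts both $x$ and $y$ in $(0,1)$. The network is then strongly connected,
and every small $\sigma>0$ grows geometrically. \done

This proof gives a basin that depends on the network, and it leaves plain
stability undecided when only the weak form holds. A comparison argument for the
exact equation (\ref{exact}) resolves both points.

\result{Theorem 2}{Let the couplings have one sign and let
$U''(\tau)U''(\beta_0)\ne0$. For $\eps<0$, synchrony is stable on every network
if and only if (\ref{crit}) holds. For $\eps>0$, it is stable on every network
if and only if the weak form holds. In these cases there is a $w>0$, depending
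only on $U$, $\tau$ and $\eps$, such that a spread below $w$ never increases,
and tends to zero on every rooted network. For $U''<0$ and $\eps<0$ one may take
$w=\min\{\tau,1-\tau\}$.}

By Theorem 1 we may assume the weak form. Then $p'(0)$ and $p'(1)$ are
non-negative. Since $f'\circ U=U''/U'$, both $U''(\tau)$ and $U''(\beta_0)$ have
the sign of $\eps$.

Suppose first that $\eps<0$ and that (\ref{crit}) fails. If $p(x)=1$ at an
interior point, then $p'(x)=0$. Take the four-oscillator network with $y=0$. The
lagging pair is unperturbed, while the leading pair has
$dW/dt=f(V_1)+o(\sigma)$ in its window. Equation (\ref{exact}) becomes
$U(\beta_0+F_1)=V_1+f(V_1)\sigma+o(\sigma^2)$, that is,
\begin{equation}\label{second}
\sigma\mapsto\sigma-\frac{U''(\beta_0)}{2U'(\beta_0)}\,\sigma^2+o(\sigma^2).
\end{equation}
If instead $p(y)=A_0$ at an interior point, take $x=1$. Now $F_1=\sigma$ and
$U(\beta_0+F_3)=U(\tau-\sigma)+\eps+f(V_0)\sigma+o(\sigma^2)$. This gives
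(\ref{second}) with $U''(\tau)$ in place of $U''(\beta_0)$. Both curvatures are
negative, so $\sigma$ increases strictly on some interval $(0,\sigma_0]$. By
continuity every orbit leaves this interval, and synchrony is unstable.

In the remaining cases we claim that, for some $0<w\le w_0$ and all $0<x\le1$,
\begin{equation}\label{barrier}
\begin{aligned}
f(Z-\eps x)&<f(Z)&&\text{if }V_1<Z\le U(\beta_0+w),\\
f(Z+\eps x)&>f(Z)&&\text{if }U(\tau-w)\le Z<V_0.
\end{aligned}
\end{equation}
For $\eps>0$ this follows from the weak form, because $f$ increases strictly
near $V_0$ and $V_1$. For $\eps<0$, choose a small $h>0$ such that $f$ decreases
strictly within distance $h$ of these two points. By (\ref{crit}), the maximum
of $f$ on $[V_1+h,V_0+h]$ is below $f(V_1)$, and its minimum on $[V_1-h,V_0-h]$
is above $f(V_0)$. This gives (\ref{barrier}) for small $w$.

Let $0<\omega<w$. By (\ref{barrier}), the functions
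\[
W_+(t)=U(\beta_0+t-\tau+M)-\eps,\quad W_-(t)=U(t+m)
\]
are a supersolution and a subsolution of the differential equation in
(\ref{exact}). They enclose $W$ at the start of the window, and hence throughout
it. The upper comparison is strict at the end of the window: either
$\delta_i<M$, and it is strict initially, or some input has $\delta_j<M$, and
then $x_i(t)<1$ on an interval, where $W_+$ is a strict supersolution. Likewise
the lower comparison is strict, because either $\delta_i>m$ or $x_i(t)>0$ on an
interval. The last line of (\ref{exact}) now gives
\begin{equation}\label{strict}
m<F_i(\delta)<M.
\end{equation}
For $\omega=0$ we have $F_i=\delta_i$. So the spread never increases.

If the spread is positive, a root differs from at least one of $m_*$ and $M_*$.
By (\ref{strict}), after $N$ steps every oscillator differs from that extreme.
Thus $F^N$ strictly reduces every spread in $(0,w)$. By continuity, the spread
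of a limit point of the orbit, taken modulo shifts, is not reduced. It is
therefore zero.

Finally, let $U''<0$, $\eps<0$ and $w=\min\{\tau,1-\tau\}$. Then $f$ decreases
strictly, and we continue it as a decreasing function beyond $V=1$, so that
(\ref{barrier}) holds. For spreads below $w$, each pulse arrives at a time in
$(0,1)$ after its receiver has fired, and inhibition cannot advance a firing.
As the spread does not increase, (\ref{exact}) remains valid in every round.
\done

In the borderline case, (\ref{two}) shows that $\A$ never increases the spread.
For inhibition the first-order analysis thus indicates stability on all
networks, although the exact dynamics can be unstable.

If the weak form fails, stability can depend on the connectivity. We first treat
networks in which all oscillators sample the population in a similar way. Let
$\bar P$ be the matrix all of whose rows equal the mean row of $P$, and let
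$\sd\delta$ denote the standard deviation of the components of $\delta$.

\result{Theorem 3}{Let $\kappa\ge0$. Suppose that $P-\bar P$ has spectral norm
at most $\lambda\in(0,1)$ and absolute row and column sums at most $\Gamma$.
Then $\sd(\A(\delta)-A_0\delta)\le r\sd\delta$ for every $\delta$, where
\[
r=\max_X|p'|\;\lambda\sqrt{2\Gamma^2+4\ln(1/\lambda)}.
\]
Hence synchrony is exponentially stable if $A_0+r<1$ and unstable if $A_0-r>1$.}

Take $\delta$ with mean zero, and use the inner product
$\langle a,b\rangle=N^{-1}\sum_ia_ib_i$ and its norm. Let $e_s$ be the vector
with components $|P_i[\delta>s]-\bar P_i[\delta>s]|$. Apply (\ref{first}) with
$m_*,M_*$ in place of $m,M$. It shows that $\A(\delta)-A_0\delta$ differs from a
uniform vector by at most $\max_X|p'|\int e_s\,ds$, componentwise.

For $s>0$ let $\nu_s$ be the fraction of oscillators with $\delta_i>s$, so that
$2\int_0^\infty s\nu_s\,ds=\|\delta_+\|^2$, where $\delta_\pm$ are the positive
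and negative parts. We treat close and distant levels separately, in the spirit
of \cite{BL}. For $0<s<t$ the two assumptions give
\begin{align*}
\langle e_s,e_t\rangle&\le\Gamma^2\nu_t,\\
\langle e_s,e_t\rangle&\le\lambda^2\sqrt{\nu_s\nu_t}
\le\frac{\lambda^2}{2}\Big(\frac{s\nu_s}{t}+\frac{t\nu_t}{s}\Big).
\end{align*}
Integrating the first bound over $s<\lambda^2t$ and the second over
$\lambda^2t\le s<t$, we obtain
\[
\Big\|\int_0^\infty e_s\,ds\Big\|^2\le
\lambda^2\big(\Gamma^2+2\ln(1/\lambda)\big)\|\delta_+\|^2.
\]
The rows of $P-\bar P$ sum to zero. For $s<0$ we may therefore pass to the
complementary level sets and get the same bound with $\delta_-$. Since
$\|\delta_+\|+\|\delta_-\|\le\sqrt2\sd\delta$, the inequality follows. On a
fixed network $F-\A=O((\sd\delta)^2)$, which gives the two conclusions. \done

As an application, consider the random networks of \cite{TWG}. Each connection
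is present independently with a fixed probability $q>0$, and has weight
$P_{ij}=1/k_i$, where $k_i=|\Pre(i)|$. With probability tending to one, all in-
and out-degrees are $qN(1+o(1))$, so that we may take $\Gamma=4$. An
$N\times N$ matrix with independent, centered, uniformly bounded entries has
norm $O(\sqrt N)$ with probability tending to one \cite{Vershynin}. The
adjacency matrix $B$ thus satisfies $\|B-q\one\one^{T}\|=O(\sqrt N)$. The matrix
$P-\one\one^T/N$ annihilates $\one$ and acts as
$\mathrm{diag}(k_i)^{-1}(B-q\one\one^T)$ on the orthogonal complement.
Multiplying it from the left by the projection onto this complement gives
$P-\bar P$. Hence $\lambda=O(N^{-1/2})$.

On these networks, one period multiplies the standard deviation of every
sufficiently small perturbation by
\begin{equation}
A_0+O\big(\sqrt{\ln N/N}\,\big).
\end{equation}
With high probability synchrony is exponentially stable if $A_0<1$ and unstable
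if $A_0>1$. In \cite{TWG} concentration at $A_0$ was inferred from simulations
and random matrix theory for leaky integrate-and-fire units. Here it holds for
every $U$ and all rank orders simultaneously, with a radius larger than the one
predicted there by a factor of order $\sqrt{\ln N}$.

For general networks, no efficient test can take the place of (\ref{crit}) unless
$\mathrm{P}=\mathrm{NP}$. Hardness of stability is known for piecewise linear
systems whose matrices can be chosen freely \cite{BT}. Here the oscillators are
fixed in advance, and only the network may be chosen.

\result{Theorem 4}{Fix $U,\tau,\eps$ and $\kappa\ge0$ with $A_0<1$. Suppose that
$p$ takes a value outside $[A_0,1]$ on $X$, is not affine on $[0,1]$, and is
constant on no interval. Then a 3-SAT formula can be converted in polynomial
time into a network, with at most three inputs per oscillator and weights
$P_{ij}$ from a fixed finite set of rationals, such that the following holds. If
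the formula is unsatisfiable, synchrony is exponentially stable. If it is
satisfiable, $\A(\delta)=\mu\delta$ for some non-uniform $\delta$ and some
$\mu>1$.}

By Lemma 1 and the NP-completeness of 3-SAT \cite{Karp}, deciding exponential
stability is then coNP-hard. So is deciding first-order stability, the notion
used in \cite{TWG}. For satisfiable formulas we assert growth under $\A$ only,
and do not claim instability of $F$.

The proof uses oscillators as gates of a circuit. Put $g=(p-A_0)/(1-A_0)$, so
that $g(0)=0$ and $g(1)=1$. Equation (\ref{first}) reads
\begin{equation}\label{gate}
\begin{split}
\A_i(\delta)&=A_0\delta_i+(1-A_0)G_i(\delta),\\
G_i(\delta)&=m+\int_m^Mg(P_i[\delta>s])\,ds.
\end{split}
\end{equation}
The \textit{gate} $G_i$ depends only on the inputs of $i$. A gate with one input
copies it. A gate with inputs $a,b$ and weights $x,1-x$ computes
\begin{equation}\label{binary}
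G^x(a,b)=\begin{cases}b+g(x)(a-b),&a\ge b,\\ a+g(1-x)(b-a),&a\le b.\end{cases}
\end{equation}
Replacing $\delta$ by $-\delta$ replaces $g(x)$ by $1-g(1-x)$. We may therefore
assume that $g$ exceeds $1$ somewhere on $X$.

Let $\C$ consist of the locally uniform limits of functions computed by
feedforward circuits, whose gates have at most three inputs and admissible
rational weights. All these functions are continuous, positively homogeneous and
commute with shifts. The class $\C$ is closed under composition and under such
limits, and it contains $G^x$ for every real $x\in X$. We may designate one
argument as \textit{ground} and measure all values relative to it, so that the
constant $0$ is available.

\result{Lemma 2}{There is a clipping operation $[t]_c$ such that $[\ell]_c$ and
$2[\ell]_c$ belong to $\C$ for every argument $c$ and every linear form $\ell$
of the arguments. It is $[t]_c=\med(0,t,c)$, the median, if $g(x)+g(1-x)=1$ on
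$X$, and $[t]_c=\min(t_+,c_+)$ otherwise.}

Suppose first that $g(x)+g(1-x)=1$ on $X$. Then $G^x(a,b)=b+g(x)(a-b)$ for all
$a,b$. The values of $g$ cover an interval $[0,\gamma]$ with $\gamma>1$. By
iterating and exchanging arguments we obtain all affine combinations. A gate
with three positive weights $x_j$ computes
\[
\sum_jg(x_j)a_j+\Big(1-\sum_jg(x_j)\Big)\med(a_1,a_2,a_3).
\]
If the last coefficient always vanished, $g$ would be additive on $[0,1]$ and
hence linear, which is excluded. An affine combination thus isolates the median,
and the claim follows.

In the other case we use the following consequence of iterating (\ref{binary}).
If $\Phi\ge\Psi$ everywhere and both lie in $\C$, then
\begin{equation}\label{ray}
\Psi+t(\Phi-\Psi)\in\C\quad\text{for all }t\ge0.
\end{equation}
Every symmetric function of two arguments in $\C$ has the form
$Q_t(a,b)=\min(a,b)+t|a-b|$. In particular $G^{1/2}=Q_s$ with $s=g(1/2)$. We
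show that $\C$ also contains some $Q_t$ with $t\ne s$.

If $s\notin\{0,\frac12,1\}$, take $Q_s(Q_s(a,d),Q_s(b,d))$ with $d=Q_s(a,b)$.
Evaluation at $(1,0)$ gives $t=3s^2-2s^3$ for $0<s<1$, $t>s$ for $s>1$, and
$t<s$ for $s<0$. If $s\in\{0,\frac12,1\}$, take $Q_s(G^x(a,b),G^x(b,a))$, for
which $t=Q_s(g(x),g(1-x))$. For $s=\frac12$ choose $x$ with $g(x)+g(1-x)\ne1$.
For $s=0$ or $s=1$ choose $x$ close to $s$ with $g(x)\ne s$, which is possible
because $g$ is constant on no interval. Then $t=g(x)$.

The functions $Q_s$ and $Q_t$ are ordered, so (\ref{ray}) gives $Q_u\in\C$ for
some $u>1$. Since $Q_u\ge b$, it also gives
\[
b+(Q_u-b)/u=a+(2-1/u)(b-a)_+\in\C.
\]
This function is at least $a$. A third use of (\ref{ray}) gives
$R_t(a,b)=a+t(b-a)_+\in\C$ for all $t\ge0$. Next,
\begin{equation}\label{monus}
\lim_{u\to\infty}R_{t/u}(d,R_u(b,a))=d+t(a-b)_+\in\C.
\end{equation}
By nesting (\ref{monus}) we obtain all sums of terms $t(a-b)_+$ with $t\ge0$.
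Every linear form $\ell$ is a difference of two such sums, so (\ref{monus})
gives $\ell_+\in\C$. It then gives
$\min(\ell_+,c_+)=(\ell_+-(\ell_+-c_+)_+)_+$ and twice this function. \done

Given a formula in $k$ variables, we now build a circuit with input
$z=(c,v_1,\dots,v_k)$. The value $c$ serves as the level that means ``true''.
The two literals of variable $j$ are represented by
\[
a_j=[4v_j-2c]_c,\qquad \bar a_j=[2c-4v_j]_c.
\]
A clause with literal signals $a,a',a''$ is represented by
$[4(a+a'+a'')-2c]_c$. A balanced binary tree of conjunctions $[4(a+a')-6c]_c$
combines all clauses into one signal $S$. The outputs are
\[
c'=2[4S-2c]_c,\qquad v_j'=2[4(S+a_j)-6c]_c.
\]
By Lemma 2 and homogeneity, each of these six operations can be replaced by a
fixed circuit whose error is at most $1/300$ of the largest modulus of its
arguments. These six circuits do not depend on the formula. Call the resulting
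map $\Phi(z)=(c',v')$, and write $|\cdot|$ for the maximum norm.

If $|z|\le5/4$, then by induction all signals have modulus below $3$ and all
errors are at most $1/100$. For $c\ge1/8$ this error is below $c/12$, and all
literal, clause and conjunction signals lie in $[-c/12,13c/12]$. Call a signal
low if it is at most $c/12$, and high if it is at least $11c/12$. Substitution
shows that a clause is high if one literal is high, and low if all are low. A
conjunction is low if one argument is low, and high if both are high.

Let the formula be unsatisfiable and $|z|=1$. If $c\ge1/8$, at least one of
$a_j,\bar a_j$ is low for each $j$. Choose an assignment in which every false
literal is low. Some clause is false, so $S$ is low and $|\Phi(z)|\le1/100$. The
same bound holds for $c\le-1/8$: in the first case of Lemma 2 all gates are odd,
and in the second $[t]_c=0$. If $|c|<1/8$, then $|\Phi(z)|\le1/4+1/100$. By
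homogeneity,
\begin{equation}\label{unsat}
|\Phi(z)|\le|z|/2\quad\text{for all }z.
\end{equation}

If instead $\alpha\in\{0,1\}^k$ satisfies the formula, let $c=1$ and
$|v-\alpha|\le1/4$. True literals are high, false ones are low, and $S$ is high.
Hence $\Phi(1,v)$ is within $1/100$ of $2(1,\alpha)$, and $v\mapsto v'/c'$ maps
this cube into itself. Brouwer's theorem gives $z^*=(1,v^*)$ with
\begin{equation}\label{sat}
\Phi(z^*)=\mu_0z^*,\qquad\mu_0>1.
\end{equation}

It remains to turn the circuit into a network. By inserting copy gates we
arrange it in layers $0,\dots,L$, such that each gate has distinct inputs, all
in the preceding layer. Layer $0$ holds $z$ and the ground, and layer $L$ holds
the output $y$. The depth $L$ is logarithmic in the size of the formula. We feed
each output back to the corresponding input through a chain of $H\ge2$ copy
gates, the last of which lies in layer $0$. The ground oscillator and one extra
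oscillator receive their entire input from each other.

In the satisfiable case put $\theta=\mu_0^{-1/(L+H)}<1$. Number the layers
around the loop from $0$ to $L+H-1$. Give each oscillator in layer $l$ the value
that its gate computes from $z^*$, multiplied by $\theta^l$, and give the ground
pair the value $0$. Homogeneity and (\ref{sat}) yield
$G_i(\delta)=\delta_i/\theta$ for all $i$. Thus $\A(\delta)=\mu\delta$ with
$\mu=A_0+(1-A_0)/\theta>1$.

In the unsatisfiable case we must control every orbit $\delta(n)=\A^n(\delta)$.
The term $A_0\delta_i$ in (\ref{gate}) makes each oscillator lag behind its
gate. The long chains make this lag small. Within the ground pair the sum is
conserved and the difference is multiplied by $2A_0-1\in(-1,1)$. After a shift,
the ground therefore tends to zero.

Up to a decaying transient, a copy gate convolves its input with the geometric
distribution $(1-A_0)A_0^{j-1}$, $j\ge1$. Its $H$-fold convolution is negative
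binomial, and so is unimodal with maximum $O(H^{-1/2})$. Its total variation as
a sequence is thus $\vartheta=O(H^{-1/2})$. Let $Y_n=\max_{j\le n}|y(j)|$. With
$C$ denoting constants independent of $n$, we have for $j\le n$
\begin{equation}\label{slow}
|z(j)|\le Y_n+C,\quad|z(j+1)-z(j)|\le\vartheta Y_n+C.
\end{equation}

Let $\Lambda\ge1$ be a Lipschitz constant for the finitely many types of gates.
For $i$ in layer $l\le L$, let $\Psi_i(z)$ be the value that the circuit
computes at $i$ from input $z$ and ground $0$. It has Lipschitz constant
$\Lambda^l$. The lag $d_i(j)=\delta_i(j)-\Psi_i(z(j))$ obeys, for $l\ge1$,
\begin{align*}
d_i(j+1)={}&A_0d_i(j)+\Psi_i(z(j))-\Psi_i(z(j+1))\\
&+(1-A_0)\big[G_i(\delta(j))-G_i(\Psi(z(j)))\big].
\end{align*}
The largest modulus $D_l$ of the lag in layer $l$ up to time $n$ therefore
satisfies $D_0\le C$ and
\[
D_l\le\Lambda D_{l-1}+\Lambda^l\vartheta Y_n/(1-A_0)+C.
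\]
Together with (\ref{unsat}) and (\ref{slow}), this gives
\begin{equation}\label{gain}
Y_n\le\Big(\frac12+\frac{L\Lambda^L\vartheta}{1-A_0}\Big)Y_n+C.
\end{equation}
Since $L$ is logarithmic, a polynomially large $H$ makes the bracket at most
$3/4$. The orbit is then bounded. We may now repeat
(\ref{slow})--(\ref{gain}) with upper limits as $j\to\infty$ in place of maxima.
The constants $C$ stem from decaying transients and drop out. Hence $y(j)\to0$,
and so $\delta(j)\to0$. Lemma 1 completes the proof of Theorem 4. \done

The hypotheses of Theorem 4 are met by standard models. For quadratic
integrate-and-fire units, $f$ is a parabola with its minimum at some $V_*$ in
the range visited. If inhibition is such that $0<V_0-V_*<V_*-V_1$, then $A_0<1$
and $p$ dips below $A_0$. Synchrony is then exponentially stable on large dense
random networks with high probability, yet the problem is coNP-hard for general,
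purely inhibitory networks. For the concave potentials of \cite{TWG} and
$\eps<0$, the function $p$ increases strictly, so $p(1+\kappa)>1$ for every
$\kappa>0$. An arbitrarily small admixture of excitation thus makes the problem
coNP-hard, unless $f$ is affine between $V_1$ and $V_0$, as it is for leaky
integrate-and-fire units.

Earlier stability results for this model on general networks \cite{TWG,TW}
relied on the curvature of the potential. Concavity is indeed needed if one asks
for stability at all delays and all inhibitory strengths at once: given
$\beta<\phi<1$, choose $\tau>\phi$ and $\eps$ such that $\beta_0=\beta$, and the
weak form of (\ref{crit}) gives $U'(\phi)\le U'(\beta)$. At given parameters,
however, what matters is only where $U'$ takes its extreme values along the
jump. If it takes them at the two ends, in the order prescribed by (\ref{crit}),
all stability operators for couplings of one sign can be treated together. Under
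the hypotheses of Theorem 4, their exponential number reflects a real
computational obstacle. It remains open which structural conditions, beyond
those of Theorem 3, make stability tractable in that regime.

\begin{thebibliography}{99}

\bibitem{MS} R.~E. Mirollo and S.~H. Strogatz, SIAM J. Appl. Math.
\textbf{50}, 1645 (1990).

\bibitem{Global} U. Ernst, K. Pawelzik, and T. Geisel, Phys. Rev. Lett.
\textbf{74}, 1570 (1995); W. Gerstner, J.~L. van Hemmen, and J.~D. Cowan,
Neural Comput. \textbf{8}, 1653 (1996).

\bibitem{TWG} M. Timme, F. Wolf, and T. Geisel, Phys. Rev. Lett.
\textbf{89}, 258701 (2002); arXiv:cond-mat/0207313.

\bibitem{TW} M. Timme and F. Wolf, Nonlinearity \textbf{21}, 1579 (2008);
arXiv:0810.4472.

\bibitem{Timme06} M. Timme, Europhys. Lett. \textbf{76}, 367 (2006);
arXiv:cond-mat/0610186.

\bibitem{Speed} M. Timme, F. Wolf, and T. Geisel, Phys. Rev. Lett.
\textbf{92}, 074101 (2004); M. Timme, T. Geisel, and F. Wolf, Chaos
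\textbf{16}, 015108 (2006); C. Grabow, S. Grosskinsky, and M. Timme,
arXiv:1106.4337 (2011).

\bibitem{NF} J. Nishimura and E.~J. Friedman, Phys. Rev. Lett.
\textbf{106}, 194101 (2011); arXiv:1105.3514.

\bibitem{Choquet} G. Choquet, Ann. Inst. Fourier \textbf{5}, 131 (1954).

\bibitem{Moreau} L. Moreau, IEEE Trans. Autom. Control \textbf{50}, 169 (2005).

\bibitem{BL} Y. Bilu and N. Linial, Combinatorica \textbf{26}, 495 (2006).

\bibitem{Vershynin} R. Vershynin, \textit{High-Dimensional Probability}
(Cambridge University Press, 2018), Theorem 4.4.5.

\bibitem{BT} V.~D. Blondel and J.~N. Tsitsiklis, Automatica \textbf{35},
479 (1999).

\bibitem{Karp} R.~M. Karp, in \textit{Complexity of Computer Computations}
(Plenum, New York, 1972), p.~85.

\end{thebibliography}

\end{document}
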